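# Quantization Dimension and Exact Learning Exponents of Indefinite Kernel Networks with $l^q$-Norm Regularization

Claude

*Autonomous unpublished manuscript*

We study the kernel network with $l^q$-norm regularization, $1\le q\le 2$, under a fixed but arbitrary marginal distribution on a cube. For bounded outputs, possibly indefinite $C^s$ kernels and a source condition of order one, the worst-case learning exponent of the optimally tuned network is exactly $(D+2s)/(2D+2s)$. Here $D$, assumed positive, is the upper quantization dimension of the marginal of order $2qs/(3q-2)$. The lower bound holds on one fixed problem, along a sequence of sample sizes, for all regularization parameters at once. When these dimensions are positive, $q=2$ attains the minimax exponent, and $q<2$ does so if and only if two quantization dimensions coincide. The largest possible loss is determined. The exact exponent is also found for source orders $2s/(D+2s)<\beta\le2$.

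## 1. Introduction

Least square regression seeks a predictor of a real output $y$ from an input $x$. Let $\mathcal X=[0,1]^n$, let $\rho$ be a Borel probability measure on $\mathcal X\times[-1,1]$, and let $\mu=\rho_{\mathcal X}$ be its marginal. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ is minimized by $f_\rho(x)=\mathbb E(y\mid x)$. With $\|\cdot\|_\mu$ denoting the norm of $L^2_\mu$,
$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\mu^2. \tag{1}$$

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. Let $K$ be a continuous kernel, not necessarily symmetric or positive semidefinite, and put $f_\alpha=\sum_j\alpha_jK(\cdot,x_j)$. The $l^q$ kernel network is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\eta\, m^{q-1}\sum_{j=1}^m|\alpha_j|^q\Big\},\qquad \eta>0. \tag{2}$$
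Our statements about $f_{\mathbf z}$ apply to every minimizer.

The error analysis of such schemes goes back to [1, 2]. For $q=1$, Shi, Feng and Zhou [3] obtained fast rates under an interior cone condition and the $L_\tau$ condition, which requires balls of radius $t\le1$ centered in $\mathcal X$ to have measure at least $ct^\tau$. Sun and Wu [4], and then Qu and Sun [5], removed both conditions by using the $l^2$ solution as a stepping stone. For $K\in C^s$ and a source condition of order $\beta$, the result of [5] gives every exponent below $q\min\{\beta,1\}/(2+p)$, where $p\ge 2n/(n+2s)$ is a covering exponent.

The covering estimate and the rates for $q=1$ were later sharpened in [6]. For $q=2$, optimal rates are known under assumptions on the singular values and singular functions of the kernel [7, 8]. For Gaussian kernels, the almost optimal rates in [9] do not depend on $q$. Rates in terms of a dimension of the support of $\mu$ are available for methods with Mercer kernels [10, 11].

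The exponent in [5] does not involve the marginal, and it deteriorates as $q$ decreases. We ask how far it can be improved for a given marginal, and how much of the $l^2$ rate any stepping stone can carry over to $q<2$. The answers are linked. Under the uniform distribution and a source condition of order one, all $q$ have the same exact exponent. Under other marginals, including some that satisfy the $L_\tau$ condition, the exact exponent increases strictly with $q$. The deciding quantity is a quantization dimension whose order depends on the penalty.

Several of our tools are known. Piecewise polynomial approximation of kernels is due to Birman and Solomyak [12], and Hadamard matrices are a classical source of kernels with large singular values. Lemma 8 is a finite version of the dyadic cube argument of Kesseböhmer, Niemann and Zhu [13], who also note a link between quantization and the spectra of Kreĭn–Feller operators. We use an inequality from [14] and Assouad's lemma [15]. The main new steps are Lemmas 6 and 9, which give matching estimates of how much noise a coefficient vector of given $l^q$ norm can fit.

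## 2. Assumptions and Main Results

Fix $s>0$, $0<\beta\le2$ and $1\le q\le2$, and let $1/q+1/q'=1$. Distances are taken in the maximum norm. The norm $\|K\|_{C^s}$ is the maximum of the sup norms on $\mathcal X\times\mathcal X$ of the derivatives of order at most $\lfloor s\rfloor$ and, for noninteger $s$, of the $(s-\lfloor s\rfloor)$-Hölder constants of those of order $\lfloor s\rfloor$.

Let $L_Kg=\int K(\cdot,t)g(t)\,d\mu(t)$. As in [5], put $\tilde K(x,t)=\int K(x,u)K(t,u)\,d\mu(u)$, so that $L_{\tilde K}=L_KL_K^*$. Given $\mu$, we call a pair $(K,\rho)$ *admissible* if
$$\rho_{\mathcal X}=\mu,\quad |y|\le1,\quad \|K\|_{C^s}\le1,\quad f_\rho=L_{\tilde K}^{\beta/2}\varphi\ \text{ with }\|\varphi\|_\mu\le1. \tag{3}$$
These are the assumptions of [5] on the cube, with the constants normalized.

**Definition 1** (see [16]). The quantization error and the upper quantization dimension of $\mu$ of order $r>0$ are
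$$e_{k,r}=\min_{A\subset\mathcal X,\ 1\le|A|\le k}\Big(\int \operatorname{dist}(x,A)^r\,d\mu\Big)^{1/r},\qquad D_r=\limsup_{k\to\infty}\frac{\log k}{-\log e_{k,r}}. \tag{4}$$

The error $e_{k,r}$ is nonincreasing in $k$ and nondecreasing in $r$. A grid gives $e_{k,r}\le k^{-1/n}$. Hence $D_r$ is nondecreasing in $r$ and at most $n$. From now on,
$$r=\frac{2qs}{3q-2}\in[s,2s],\qquad\text{that is,}\qquad \frac sr=\frac12+\frac1{q'}. \tag{5}$$
Let $b=\min\{\beta,1\}$ if $q<2$ and $b=\beta$ if $q=2$. Define
$$\Phi_q(m)=\min_{k\ge1}\max\Big\{\frac km,\ \Big(\frac{e_{k,r}^{2s}}{k}\Big)^b\Big\}\in\Big[\frac1m,1\Big]. \tag{6}$$

**Theorem 2.** *Let $\mu$ be a Borel probability measure on $\mathcal X$ and let $0<\delta<1$.*

*(i) There are $C,m_0$, depending only on $n,s,q,\beta,\delta$, with the following property. Let $m\ge m_0$, $\max\{\Phi_q(m),m^{-b}\}\le\epsilon^2\le1$ and $\eta=\epsilon^{2-q+q/b}\log m$. For every admissible pair, with confidence $1-\delta$,*
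$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le C\epsilon^2\log^5m. \tag{7}$$

*If $\mu$ has infinite support, there are $c>0$ and $m_1$, which may also depend on $\mu$, such that the following hold for $m\ge m_1$.*

*(ii) If $\Phi_q(m)\ge m^{-\min\{\beta,1\}}\log^5m$, there is an admissible pair with a symmetric kernel for which, with confidence $1-\delta$,*
$$\inf_{\eta>0}\{\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\}\ge c\,\Phi_q(m)/\log^2m. \tag{8}$$

*(iii) If $\Phi_2(m)\ge m^{-\min\{\beta,1\}}\log^5m$, then every estimator, even one that knows $K$ and $\mu$, has excess error at least $c\,\Phi_2(m)/\log^2m$ with probability at least $1/7$ for some admissible pair.*

The pair in (ii) depends on $m$. At the level of exponents, a single pair suffices.

**Theorem 3.** *Suppose that $D_r>0$ and $\beta>2s/(D_r+2s)$. Put*
$$\theta_q=\frac{b(D_r+2s)}{b(D_r+2s)+D_r}. \tag{9}$$
*With the smallest $\epsilon$ allowed in Theorem 2(i), the bound (7) is at most $m^{-\theta_q+o(1)}$. Conversely, there are one admissible pair with a symmetric kernel and a sequence $m_j\to\infty$ such that, for $m=m_j$, with confidence $1-2^{-j}$,*
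$$\inf_{\eta>0}\{\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\}\ge m^{-\theta_q-1/j}. \tag{10}$$

For $\tau>n$, let $\mu_\tau$ be the probability measure that gives mass proportional to $2^{-j\tau}$ to the center of each dyadic cube of side $2^{-j}$, $j\ge0$. It satisfies the $L_\tau$ condition. Put $\theta_0=(n+2s)/(2n+2s)$.

**Corollary 4.** *Let $\beta=1$ and $D_s>0$. Then $\theta_q=(D_r+2s)/(2D_r+2s)$, and $\theta_2$ is the minimax exponent over admissible pairs. The $l^q$ network attains it if and only if $D_r=D_s$. Moreover,*
$$\frac1{1-\theta_2}\ \ge\ \frac1{1-\theta_q}\ \ge\ \Big(\frac32-\frac1q\Big)\frac1{1-\theta_2}+\Big(\frac1q-\frac12\Big)\frac1{1-\theta_0}. \tag{11}$$
*For $\mu_\tau$ one has $D_r=nr/(r+\tau-n)$, and the second inequality is an equality for every $q$. These measures realize every $\theta_2\in(\theta_0,1)$.*

Thus (11) is the exact limit on transferring worst-case exponents from $l^2$ to $l^q$. Here are three examples with $\beta=1$.

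* If $\mu$ has a nonzero absolutely continuous part, then $D_r=n$ for all $r$ (see [13, 16]). Hence $\theta_q=\theta_0$ for all $q$, whereas the exponents in [5] are below $q\theta_0/2$.
* For $n=s=1$ and $\mu=\mu_2$, we get $\theta_q=(6q-2)/(7q-2)$, which increases from $4/5$ to $5/6$.
* Let $n=1$, and let the binary digits of $x$ be independent with mean $a\in(0,1)\setminus\{1/2\}$. By the formula of Graf and Luschgy (see [13, (1.5)]), $u=D_r/(D_r+r)$ solves $a^u+(1-a)^u=2^{ru}$. So $u$ decreases strictly with $r$, and $D_r$ is the base 2 Rényi entropy of order $u$ of $(a,1-a)$. Hence every $q<2$ misses the minimax exponent.

These results concern the worst case over all $C^s$ kernels, and the extremal kernels are indefinite. We do not determine the exponent for Mercer kernels alone, or for $\beta\le2s/(D_r+2s)$. The powers of $\log m$ are not optimized.

## 3. Error Bounds of $l^q$-Regularization

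On $\mathbb R^m$ we use $|g|_q=(\frac1m\sum_j|g_j|^q)^{1/q}$, $\langle g,g'\rangle_m=\frac1m\sum_jg_jg'_j$ and $\|g\|_m=|g|_2$. Inside these symbols a function stands for its vector of sample values. Put
$$Tg=\frac1m\sum_{j=1}^mg_jK(\cdot,x_j).$$
Then $f_{\mathbf z}=T\hat g$, where $\hat g=m\alpha_{\mathbf z}$ minimizes $\|y-Tg\|_m^2+\eta|g|_q^q$. In this section $m\ge3$, the pair $(K,\rho)$ is admissible, and $C$ denotes constants depending only on $n,s,q,\beta,\delta$.

The next lemma is [14, Theorem 1], applied to a bounded smooth nonnegative loss that equals $t^2$ on $[-1,1]$.

**Lemma 5.** *Let $\mathcal F$ be a class of continuous functions bounded by 1. Let $\mathcal R_m=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in\mathcal F}|\langle\omega,f\rangle_m|$, where $\omega$ is a vector of independent random signs. With confidence $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\|f\|_\mu^2\le2\|f\|_m^2+C(\mathcal R_m^2\log^3m+1/m).$$

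We apply it to the functions $\int K(\cdot,t)\,d\nu(t)$ with total variation $\|\nu\|\le1$. The inner supremum is then $\sup_t|\langle\omega,K(\cdot,t)\rangle_m|$. Since $K$ is Hölder continuous, restricting $t$ to a net of at most $m^C$ points changes it by at most $1/m$. Hoeffding's inequality gives $\mathcal R_m^2\le C\log m/m$. By homogeneity, with confidence $1-\delta$,
$$\|f\|_\mu^2\le2\|f\|_m^2+C\|\nu\|^2\frac{\log^4m}m\qquad\text{for all } f=\int K(\cdot,t)\,d\nu(t). \tag{12}$$

The order (5) enters through the following estimate.

**Lemma 6.** *Let $k\ge1$. With confidence $1-\delta$, every $g\in\mathbb R^m$ satisfies*
$$|\langle y-f_\rho,Tg\rangle_m|\le C\sqrt{\frac{\log m}m}\Big\{\sqrt k\,\|Tg\|_m+(e_{k,r}^s+m^{-1/2})|g|_q\Big\}. \tag{13}$$

*Proof.* Let $A$ attain the minimum in (4), and let $a(x)$ be a nearest point of $A$, with ties broken in a fixed order. Put $J=\lceil(\log_2m)/(2s)\rceil$. Let $d(x)$ be the smallest of the numbers $2^{-j}$, $0\le j\le J$, that is at least $\operatorname{dist}(x,A)$. Since $d(x)\le\max\{2\operatorname{dist}(x,A),2^{-J}\}$ and $s\le r$,
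$$\Big(\int d^r\,d\mu\Big)^{s/r}\le2^se_{k,r}^s+m^{-1/2}. \tag{14}$$

We expand $K$ in the variable with the smaller value of $d$:
$$K^\flat(x,t)=\begin{cases}\sum_{|\gamma|<s}\partial_x^\gamma K(a(x),t)\,(x-a(x))^\gamma/\gamma!,& d(x)\le d(t),\\[2pt] \sum_{|\gamma|<s}\partial_t^\gamma K(x,a(t))\,(t-a(t))^\gamma/\gamma!,& d(x)>d(t).\end{cases}$$
By Taylor's theorem and $s=r/2+r/q'$, the remainder $K^\sharp=K-K^\flat$ satisfies
$$|K^\sharp(x,t)|\le C\min\{d(x),d(t)\}^s\le C\,d(x)^{r/2}d(t)^{r/q'}. \tag{15}$$
Every section $K^\flat(\cdot,t)$ lies in the span of the functions
$$(x-a)^\gamma\,\mathbf 1\{a(x)=a,\ d(x)=2^{-j}\},\qquad \partial_t^\gamma K(x,a)\,\mathbf 1\{d(x)>2^{-j}\},$$
where $a\in A$, $0\le j\le J$ and $|\gamma|<s$. This span has dimension at most $Ck\log m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto its vectors of sample values.

Write $\xi_i=y_i-f_\rho(x_i)$. Then
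$$\langle\xi,Tg\rangle_m=\langle\Pi\xi,Tg\rangle_m+\langle\zeta,g\rangle_m,\qquad \zeta_j=\langle\xi,(I-\Pi)K^\sharp(\cdot,x_j)\rangle_m. \tag{16}$$
Given the inputs, the $\xi_i$ are independent and centered, and each lies in an interval of length 2. Therefore $\mathbb E\|\Pi\xi\|_m^2\le Ck\log m/m$.

Put $V=\frac1m\sum_id(x_i)^r$. By Hoeffding's inequality, a union bound and (15), with confidence $1-\delta/3$,
$$|\zeta_j|\le C\sqrt{\frac{\log m}{m}}\,\|K^\sharp(\cdot,x_j)\|_m\le C\sqrt{\frac{\log m}{m}}\,V^{1/2}d(x_j)^{r/q'}\quad\text{for all }j.$$
Hence $|\zeta|_{q'}\le C\sqrt{\log m/m}\,V^{s/r}$, also when $q'=\infty$. Bound $V$ and $\|\Pi\xi\|_m^2$ by Markov's inequality, use (14), and apply Hölder's inequality in (16). $\square$

**Lemma 7.** *Let $g\in L^2_\mu$ and $g^0=(g(x_j))_{j=1}^m$. Then $\mathbb E\|Tg^0-L_Kg\|_m^2\le4\|g\|_\mu^2/m$. The same holds for the transposed kernel.*

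*Proof.* By symmetry it suffices to consider the value at $x_1$. This is the average of the variables $K(x_1,x_j)g(x_j)-L_Kg(x_1)$. Given $x_1$, those with $j\ge2$ are independent and centered, with variance at most $\|g\|_\mu^2$. The one with $j=1$ has second moment at most $4\|g\|_\mu^2$. The expectation is thus at most $(m+3)\|g\|_\mu^2/m^2$. $\square$

*Proof of Theorem 2(i).* We intersect finitely many events, dividing the failure probability $\delta$ among them. Put $\lambda=\epsilon^{1/b}$ and $R=\max\{1,\epsilon/\lambda\}$. Then $\epsilon,\lambda\ge m^{-1/2}$ and $R\le\epsilon\sqrt m$.

A minimizer $k$ in (6) satisfies $k\le m\epsilon^2$ and $e_{k,r}^{2s}\le k\lambda^2$. So (13) gives
$$|\langle y-f_\rho,Tg\rangle_m|\le C\epsilon\sqrt{\log m}\,(\|Tg\|_m+\lambda|g|_q). \tag{17}$$

Let $L_K=\sum_i\sigma_iU_i\otimes V_i$ be a singular value decomposition, with $L_KV_i=\sigma_iU_i$. Since $\sigma_i\le1$ and $b\le\beta$, we have $f_\rho=\sum_i\sigma_i^bc_iU_i$ with $\sum_i c_i^2\le1$. The function
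$$g_*=\sum_{\sigma_i\ge\lambda}\sigma_i^{b-1}c_iV_i$$
satisfies $\|g_*\|_\mu\le R$ and $\|L_Kg_*-f_\rho\|_\mu\le\epsilon$. Our stepping stone is $g^0=(g_*(x_j))_j$. By Lemma 7 and Markov's inequality,
$$|g^0|_q\le|g^0|_2\le CR,\qquad \|Tg^0-L_Kg_*\|_m+\|L_Kg_*-f_\rho\|_m\le C\epsilon. \tag{18}$$
Put $u=\hat g-g^0$ and $S=\|Tu\|_m$. Comparing the objective at $\hat g$ and $g^0$, and using (17) and (18), we get
$$S^2+\eta|\hat g|_q^q-\eta|g^0|_q^q\le2\langle y-Tg^0,Tu\rangle_m\le C\epsilon\sqrt{\log m}\,(S+\lambda|u|_q). \tag{19}$$

Suppose first that $b\le1$. Then $R=\epsilon/\lambda$ and $\eta=\epsilon^2R^{-q}\log m$. With $G=|\hat g|_q/R$, inequality (19) yields
$$\tfrac12S^2+\epsilon^2G^q\log m\le C\epsilon^2\log m+C\epsilon^2G\sqrt{\log m}.$$
Since $G\le1+G^q$, for large $m$ we obtain $S^2\le C\epsilon^2\log m$ and $G\le C$.

Suppose next that $b>1$, so that $q=2$ and $\eta=\lambda^2\log m$. Now $g_*=L_K^*w$, where $w=\sum_{\sigma_i\ge\lambda}\sigma_i^{b-2}c_iU_i$ and $\|w\|_\mu\le\epsilon/\lambda^2$. Let $g^1_j=\frac1m\sum_iK(x_i,x_j)w(x_i)$, so that $\langle g^1,u\rangle_m=\langle w,Tu\rangle_m$. By Lemma 7 and Markov's inequality,
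$$\|w\|_m\le C\epsilon/\lambda^2,\qquad |g^0-g^1|_2\le C\epsilon/(\lambda^2\sqrt m)\le C\epsilon/\lambda.$$
Hence $\eta|\langle g^0,u\rangle_m|\le C\epsilon(S+\lambda|u|_2)\log m$. Expanding $|g^0+u|_2^2$ in (19) gives
$$S^2+\lambda^2|u|_2^2\log m\le C\epsilon(S+\lambda|u|_2)\log m.$$
The left side is therefore at most $C\epsilon^2\log^2m$.

In both cases $S\le C\epsilon\log m$ and $|\hat g|_1\le CR\sqrt{\log m}$. So $f=f_{\mathbf z}-L_Kg_*$ has the form required in (12), with $\|\nu\|\le CR\sqrt{\log m}$ and $\|f\|_m\le C\epsilon\log m$. Since $R^2/m\le\epsilon^2$, we conclude that $\|f\|_\mu^2\le C\epsilon^2\log^5m$. Together with $\|L_Kg_*-f_\rho\|_\mu\le\epsilon$, this proves (7). $\square$

## 4. Lower Bounds for a Given Sample Size

We build a kernel from two separate pieces. On one the network fits noise when $\eta$ is small. On the other it is biased when $\eta$ is large.

Dyadic cubes are taken half open, with the boundary of $\mathcal X$ included so that each level partitions $\mathcal X$. A *packing* consists of $N$ dyadic cubes $Q_i$ of a common side $h$, each of measure at least $v>0$, whose closed concentric doubles $2Q_i$ are pairwise disjoint. We put
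$$W_1=\mathcal X\cap\bigcup_i2Q_i,\qquad \Lambda=N^{-1/2}(Nvh^r)^{s/r},\qquad \Delta=\min\{N/m,\Lambda^{2b}\}. \tag{20}$$

Note that $Nv\le1$ and $h\le N^{-1/n}$. Since $1\le2s/r\le2$, we also have $\Lambda^2\le v\le 1$, and retaining a fraction $t$ of the cubes multiplies $\Delta$ by at least $t^2$. Considering $b\le1$ and $b>1$ separately, we see that for $m\geq 3$,
$$\Delta\ge m^{-\min\{\beta,1\}}\log^2m\quad\Longrightarrow\quad mv\ge\log^2m,\quad \log^2m\le N\le m. \tag{21}$$

**Lemma 8.** *If $m\ge3$ and $\Phi_q(m)\ge2/m$, there is a packing with $\Delta\ge c\,\Phi_q(m)/\log^2m$, where $c>0$ depends only on $n,s,q,\beta$.*

*Proof.* Write $\Phi=\Phi_q(m)$ and $k=\lceil m\Phi\rceil-1$. Then $\Phi/2\le k/m<\Phi$, so (6) forces $(e_{k,r}^{2s}/k)^b\ge\Phi$. In particular $\xi:=e_{k,r}^r/(2^{n+1}k)\ge m^{-C}$.

Call a dyadic cube $Q$ heavy if $\mu(Q)\operatorname{side}(Q)^r\ge\xi$. The heavy cubes form a finite tree with root $\mathcal X$ and at most $C\log m$ levels. Let $M$ be their number and $A$ the set of their centers.

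The nonheavy children of heavy cubes partition $\mathcal X$, and there are at most $2^nM$ of them. On such a child $Q$ we have $\operatorname{dist}(x,A)\le\operatorname{side}(Q)$. Thus $e_{M,r}^r\le2^nM\xi$. If $M\le k$, this would give $e_{k,r}^r\le e_{k,r}^r/2$. Hence $M>k$.

Some level therefore contains at least $k/(C\log m)$ heavy cubes. Split them by the residues modulo 3 of their integer coordinates and keep a largest class. This is a packing with $v=\xi h^{-r}$ and $N\ge ck/\log m$. Finally,
$$\Lambda^2=2^{-2s(n+1)/r}\Big(\frac Nk\Big)^{2s/r-1}\frac{e_{k,r}^{2s}}k\ge\frac{c\,\Phi^{1/b}}{\log m}.$$
Since $b\le2$, the lemma follows. $\square$

Call a Borel set $W$ *isolated* for $K$ if $K(x,t)=0$ whenever exactly one of $x,t$ lies in $W$. Both the loss and the penalty in (2) then split between $W$ and its complement.

Suppose that $E$ is a finite-dimensional space of functions vanishing off $W$ that contains $K(\cdot,t)$ for all $t\in W$. Let $\hat f\in E$ be a least square fit to $y$. Then the part $\hat g^W$ of $\hat g$ indexed by the $x_j\in W$ minimizes
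$$\|Tg-\hat f\|_m^2+\eta|g|_q^q \tag{22}$$
among vectors supported on these indices, and $T\hat g^W=f_{\mathbf z}\mathbf 1_W$.

Consider a packing in which $N$ is a power of 2. Let $H$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and satisfies $H^2=NI$. Let $\psi_i$ be rescaled copies of one smooth bump, with $\mathbf 1_{Q_i}\le\psi_i\le\mathbf 1_{2Q_i}$. For $\kappa>0$ set
$$K_1(x,t)=\kappa h^s\sum_{i,j=1}^NH_{ij}\psi_i(x)\psi_j(t). \tag{23}$$
The summands have disjoint supports, so derivatives of order $l$ are bounded by $C_l\kappa h^{s-l}$. Using this for $l\le\lfloor s\rfloor+1$ gives $\|K_1\|_{C^s}\le C_0\kappa$, where $C_0=C_0(n,s)$.

**Lemma 9.** *Suppose that $W_1$ is isolated for $K$, that $K=K_1$ on $W_1\times W_1$, that $y\in\{-1,1\}$, and that $f_\rho=0$ on $W_1$. Let $0<\epsilon^2\le N/(2m)$. With confidence $1-2Ne^{-mv/8}-8/N$,*
$$\|f_{\mathbf z}-f_\rho\|_\mu^2\ge\epsilon^2/32\qquad\text{for all }\ \eta\le\tfrac18\epsilon^{2-q}(\kappa\Lambda)^q.$$

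*Proof.* Let $\hat\mu$ be the empirical marginal. By Chernoff's bounds, with confidence $1-2Ne^{-mv/8}$,
$$\hat\mu(Q_i)\ge v/2,\qquad \|\psi_i\|_m^2\le2\|\psi_i\|_\mu^2\qquad\text{for all }i. \tag{24}$$
Fix such inputs, and take $E=\operatorname{span}\{\psi_i\}$ and $S=\|\hat f\|_m$. Then
$$mS^2=\sum_{i=1}^NZ_i^2,\qquad Z_i=\frac{\sum_ly_l\psi_i(x_l)}{(\sum_l\psi_i(x_l)^2)^{1/2}}.$$
The $Z_i$ are independent normalized sums of random signs, so $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4\le3$. By Chebyshev's inequality, $S^2\ge N/(2m)\ge\epsilon^2$ with confidence $1-8/N$.

Given $f=\sum_iu_i\psi_i$, let $w=(\kappa h^s)^{-1}H^{-1}u$. Put $g_l=w_j/\hat\mu(Q_j)$ if $x_l\in Q_j$, and $g_l=0$ if $x_l$ lies in none of the cubes. Then $Tg=f$. Moreover, $\|w\|_{l^2}=\|u\|_{l^2}/(\kappa h^s\sqrt N)$ and $\|f\|_m^2\ge(v/2)\|u\|_{l^2}^2$. By (5),
$$|g|_q\le(v/2)^{-1/q'}N^{1/q-1/2}\|w\|_{l^2}\le\frac{(v/2)^{-s/r}N^{-1/q'}}{\kappa h^s}\|f\|_m\le\frac{2\|f\|_m}{\kappa\Lambda}. \tag{25}$$

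Use this representation of $(\epsilon/S)\hat f$ as a competitor in (22). For the stated $\eta$, its penalty is at most $\epsilon^2/2$. So $F=f_{\mathbf z}\mathbf 1_{W_1}\in E$ satisfies
$$S^2-2S\|F\|_m\le\|F-\hat f\|_m^2\le(S-\epsilon)^2+\epsilon^2/2\le S^2-S\epsilon/2.$$
Hence $\|F\|_m\ge\epsilon/4$, and (24) gives $\|F\|_\mu^2\ge\epsilon^2/32$. $\square$

For the second piece, let $\chi_1,\chi_2$ be smooth functions with disjoint supports and $\|\chi_i\|_\mu=1$. Let $W_0$ be the union of their supports.

**Lemma 10.** *Given $\chi_1,\chi_2$ and $0<\delta<1$, there are $c_1,C_1,m_0>0$ with the following property. For $m\ge m_0$ and $m^{-1/2}\le\epsilon\le1$, there are a symmetric $K_0\in\operatorname{span}\{\chi_i\otimes\chi_j\}$ and an eigenfunction $\varphi_0\in\operatorname{span}\{\chi_1,\chi_2\}$ of $L_{K_0}$, with eigenvalue $\sigma>0$, such that $f_0=\sigma^\beta\varphi_0$ satisfies*
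$$\max\{\|K_0\|_{C^s},\ \|\varphi_0\|_\mu,\ \|f_0\|_\infty\}\le\delta. \tag{26}$$
*If $W_0$ is isolated for $K$, $K=K_0$ on $W_0\times W_0$, and $f_\rho=f_0$ on $W_0$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\mu\ge c_1\epsilon\qquad\text{for all }\ \eta\ge C_1\epsilon^{2-q+q/b}.$$

*Proof.* Constants here depend only on $\mu,\chi_1,\chi_2,s,q,\beta,\delta$. Take $E=\operatorname{span}\{\chi_1,\chi_2\}$. Then
$$\hat f-f_0=\sum_i\frac{\langle y-f_\rho,\chi_i\rangle_m}{\|\chi_i\|_m^2}\chi_i.$$
For large $m$, Chebyshev's inequality gives, with confidence $1-\delta/2$,
$$\|\chi_i\|_m^2\ge\tfrac12,\qquad\|\hat f-f_0\|_m\le Cm^{-1/2}\le C\epsilon. \tag{27}$$

*Case 1: $b=\beta$.* Take $K_0=a\epsilon^{1/\beta}\chi_1\otimes\chi_1$ and $\varphi_0=a\chi_1$, so that $f_0=a^{1+\beta}\epsilon\chi_1$. A small constant $a>0$ ensures (26). Comparison with $g=0$ in (22) gives $\eta|\hat g^{W_0}|_q^q\le C\epsilon^2$. Therefore
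$$\|T\hat g^{W_0}\|_\mu\le C\epsilon^{1/\beta}(\epsilon^2/\eta)^{1/q}.$$
For the stated $\eta$, this is at most $\|f_0\|_\mu/2$ once $C_1$ is large.

*Case 2: $q<2$ and $\beta>1$, so $b=1$.* For $g$ supported on the indices in $W_0$, put $w=(\langle g,\chi_i\rangle_m)_{i=1,2}$. By Hölder's inequality and its equality case, the least value of $|g|_q^q$ for a given $w$ is
$$P_m(w)=\sum_{i=1}^2|w_i|^q/|\chi_i|_{q'}^q.$$
Almost surely, $P_m$ converges locally uniformly to $P(w)=\sum_i|w_i|^q/\|\chi_i\|_{L^{q'}_\mu}^q$. This includes the case $q'=\infty$.

Let $u=(1,t)$, $u^\perp=(-t,1)$ and $u'=(1+t^2,0)$. As $t\downarrow0$, we have $P(u)-P(u')=ct^q-O(t^2)$ with $c>0$. Since $q<2$, we can fix $t>0$ with $P(u)>P(u')$. Put $U=\chi_1+t\chi_2$, $V=-t\chi_1+\chi_2$ and
$$K_0=a(U\otimes U+\epsilon V\otimes V),\qquad\sigma=a(1+t^2),\qquad\varphi_0=a'\sigma^{1-\beta}U.$$
Choosing first $a>0$ and then $a'>0$ small ensures (26). We have
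$$Tg-f_0=a\,[u\cdot(w-a'u)]\,U+a\epsilon\,[u^\perp\cdot(w-a'u)]\,V. \tag{28}$$
Since $U\perp V$ in $L^2_\mu$, this gives $\|Tg-f_0\|_\mu\ge a\epsilon\|w-a'u\|_{l^2}$. Since $u\cdot u'=u\cdot u$, it also gives $\|Tg-f_0\|_m\le C\epsilon$ when $w=a'u'$.

Fix $\gamma>0$ such that $P(w)\ge P(a'u')+2\gamma$ on the disk $\|w-a'u\|_{l^2}\le\gamma$. For large $m$, with confidence $1-\delta/2$, we have $P_m(w)\ge P_m(a'u')+\gamma$ on this disk.

Suppose that $\|T\hat g^{W_0}-f_0\|_\mu\le a\gamma\epsilon$. Then the vector $w$ of $\hat g^{W_0}$ lies in the disk. Compare $\hat g^{W_0}$ in (22) with a vector of least penalty having $w=a'u'$. By (27) we obtain $\eta\gamma\le C\epsilon^2$. This is impossible for $\eta\ge C_1\epsilon^2$ with $C_1$ large. $\square$

The two ranges of $\eta$ can now be made to overlap.

**Proposition 11.** *Given $\chi_1,\chi_2$ and $0<\delta<1$, there are $c,m_0>0$ with the following property. Let $m\ge m_0$, and let a packing satisfy $W_1\cap W_0=\emptyset$ and $\Delta\ge4m^{-\min\{\beta,1\}}\log^2m$. Put $W=W_0\cup W_1$.*

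*Then there are a smooth symmetric kernel $K_*$ vanishing off $W\times W$ and a smooth eigenfunction $\varphi_*$ of $L_{K_*}$ vanishing off $W$, with eigenvalue $\sigma>0$, such that $K_*$, $\varphi_*$ and $f_*=\sigma^\beta\varphi_*$ satisfy the bounds (26). If $W$ is isolated for $K$, $K=K_*$ on $W\times W$, $f_\rho=f_*$ on $W$, and $y\in\{-1,1\}$, then with confidence $1-\delta$,*
$$\inf_{\eta>0}\|f_{\mathbf z}-f_\rho\|_\mu^2\ge c\Delta.$$

*Proof.* Discard at most half of the cubes so that $N$ is a power of 2. This divides $\Delta$ by at most 4, so (21) applies. In particular, the failure probability in Lemma 9 is below $\delta/2$ for large $m$.

Take $\kappa=\delta/(2C_0)$, and take $C_1$ from Lemma 10 with $\delta/2$ in place of $\delta$. Put $\epsilon^2=c'\Delta$, where the constant $c'\le1/2$ satisfies $C_1(c')^{q/(2b)}\le\kappa^q/8$. For large $m$ we have $1/m\le\epsilon^2\le\min\{1,N/(2m)\}$. Also,
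$$C_1\epsilon^{2-q+q/b}\le\tfrac18\epsilon^{2-q}(\kappa\Lambda)^q.$$
Let $K_*=K_0+K_1$ and $\varphi_*=\varphi_0$. Both $W_0$ and the union of the retained doubles are isolated for $K$. Every $\eta>0$ is then covered by Lemma 9 or Lemma 10. $\square$

*Proof of Theorem 2(ii).* Choose four points of $\operatorname{supp}\mu$ and normalized smooth bumps around them with disjoint supports. Group the bumps into two pairs, with sets $W_0$ and $W_0'$.

The packing of Lemma 8 has $\Delta\ge c\,m^{-\min\{\beta,1\}}\log^3m$. By (21), its side $h$ is small when $m$ is large, so no double meets both $W_0$ and $W_0'$. At least half of the doubles therefore avoid one of these two sets. Apply Proposition 11 to those cubes and that pair. Take $K=K_*$, and let $y\in\{-1,1\}$ have conditional mean $f_*$. Since $L_{\tilde K}^{\beta/2}\varphi_*=f_*$, this pair is admissible. $\square$

*Proof of Theorem 2(iii).* Apply Lemma 8 with $q=2$, so that $r=s$ and $b=\beta$, and reduce $N$ to a power of 2. For large $m$, (21) applies. Let $K=K_1$ with $\kappa=1/C_0$, and put $\bar\psi_i=\psi_i/\|\psi_i\|_\mu$.

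On the span of the $\bar\psi_i$, the operator $L_K$ has the symmetric matrix $\kappa h^sGHG$, where $G=\operatorname{diag}(\|\psi_i\|_\mu)$. Its singular values are at least $\kappa h^sv\sqrt N=\kappa\Lambda$. Put $\epsilon^2=\min\{\kappa^{2\beta},1/11\}\Delta$ and
$$f_\omega=\frac\epsilon{\sqrt N}\sum_{i=1}^N\omega_i\bar\psi_i,\qquad\omega\in\{-1,1\}^N.$$
Then $f_\omega=L_{\tilde K}^{\beta/2}\varphi$ with $\|\varphi\|_\mu\le\epsilon(\kappa\Lambda)^{-\beta}\le1$. Also $\|f_\omega\|_\infty^2\le\epsilon^2/(Nv)\le1/4$ by (21). Outputs $y\in\{-1,1\}$ with mean $f_\omega$ thus give admissible pairs.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is at most
$$\tfrac43m\|f_\omega-f_{\omega'}\|_\mu^2=\frac{16m\epsilon^2}{3N}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator $f$, let $B$ be the number of indices for which the sign of $\langle f,\bar\psi_i\rangle_\mu$ differs from $\omega_i$. By Assouad's argument [15], each coordinate is wrong with probability at least $1/4$ on average over $\omega$. So $\mathbb EB\ge N/4$ for some $\omega$. Since $B\le N$, we have $B\ge N/8$ with probability at least $1/7$. Bessel's inequality gives $\|f-f_\omega\|_\mu^2\ge\epsilon^2B/N$, which proves the claim. $\square$

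## 5. Refined Lower Bound by Gluing

We now place infinitely many copies of the construction on disjoint sets. They do not interact, because the objective splits over isolated sets.

*Proof of Theorem 3.* We first show that
$$\limsup_{m\to\infty}\frac{\log\Phi_q(m)}{\log m}=-\theta_q. \tag{29}$$
For $D>0$, put $a=b(1+2s/D)$ and $\theta=a/(1+a)$.

If $D>D_r$, then $(e_{k,r}^{2s}/k)^b\le k^{-a}$ for all large $k$. The choice $k=\lceil m^{1/(1+a)}\rceil$ gives $\Phi_q(m)\le2m^{-\theta}$.

If $D<D_r$, then $(e_{k,r}^{2s}/k)^b\ge k^{-a}$ for infinitely many $k$. For such $k$ and $m=\lceil k^{1+a}\rceil$, the monotonicity of the two terms in (6) gives $\Phi_q(m)\ge\min\{k/m,k^{-a}\}\ge m^{-\theta}/2$. Letting $D\to D_r$ proves (29).

The hypotheses imply $\theta_q<\min\{b,1\}=\min\{\beta,1\}$. The upper bound follows from this and (29).

For the lower bound, (29) and Lemma 8 give an infinite set $\mathcal M$ of sample sizes with packings satisfying $\Delta\ge m^{-\theta_q-o(1)}$. Along $\mathcal M$ we have $N\to\infty$ and $h\to0$. After passing to a subsequence, the uniform distributions on the centers of the cubes converge weakly. Let $x_*$ be a point in the support of the limit.

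Let $B$ be any open ball centered at $x_*$. The concentric ball of half the radius has positive limit measure, and at most one double contains $x_*$. Hence there is $t_B>0$ such that, for all large $m\in\mathcal M$, at least a fraction $t_B$ of the doubles lie in $B\setminus\{x_*\}$. In particular, $B\setminus\{x_*\}$ contains infinitely many points of $\operatorname{supp}\mu$.

We construct disjoint compact sets $\Omega_1,\Omega_2,\dots$, none containing $x_*$, by induction. At stage $j$, choose a ball $B$ around $x_*$ that misses the earlier sets. Choose $\chi_1,\chi_2$ supported in $B\setminus\{x_*\}$, and then a smaller ball $B'$ around $x_*$ that misses their supports.

For large $m\in\mathcal M$, the cubes whose doubles lie in $B'\setminus\{x_*\}$ form a packing with $\Delta\ge t_{B'}^2m^{-\theta_q-o(1)}$. Choose $m_j\in\mathcal M$, larger than the previous choices, so that Proposition 11 applies to this packing with $\delta=2^{-j}$ and $c\Delta\ge m_j^{-\theta_q-1/j}$. Denote the resulting $W,K_*,\varphi_*,f_*$ by $\Omega_j,K^{(j)},\varphi^{(j)},f^{(j)}$.

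Finally, set
$$K=\sum_{j\ge1}K^{(j)},\qquad\varphi=\sum_{j\ge1}\varphi^{(j)},\qquad f_\rho=\sum_{j\ge1}f^{(j)}.$$
By (26), these series converge in $C^s$, in $L^2_\mu$ and uniformly, respectively, and each sum has norm at most 1. Let $y\in\{-1,1\}$ have conditional mean $f_\rho$.

Each $\Omega_j$ is isolated for $K$. Thus $\varphi^{(j)}$ is an eigenfunction of the symmetric operator $L_K$ with its original eigenvalue, and $f_\rho=L_{\tilde K}^{\beta/2}\varphi$. The pair is admissible, and Proposition 11 gives (10). $\square$

*Proof of Corollary 4.* Since $D_r\ge D_s>0$, Theorem 3 applies with $b=1$ and gives
$$\frac1{1-\theta_q}=2+\frac{2s}{D_r}. \tag{30}$$
Theorem 2(i), Theorem 2(iii) and (29) show that $\theta_2$ is the minimax exponent. The criterion $D_r=D_s$ and the first inequality in (11) follow from (30).

Add a grid of at most $k$ points to a minimizer for $e_{k,s}$. This gives $e_{2k,r}^r\le k^{-(r-s)/n}e_{k,s}^s$, and therefore
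$$\frac1{D_r}\ge\frac sr\cdot\frac1{D_s}+\Big(1-\frac sr\Big)\frac1n. \tag{31}$$
By (5) and (30), this is the second inequality in (11).

Now let $\mu=\mu_\tau$. The centers of the cubes of levels at most $j$ number at most $2^{jn+1}$. Every point is within $2^{-j}$ of them, and the remaining atoms have total mass at most $C2^{-j(\tau-n)}$. Conversely, a set of at most $2^{jn-1}$ points misses at least half of the cubes of level $j$. The center of each such cube has mass at least $c2^{-j\tau}$ and distance at least $2^{-j-1}$ from the set. Hence
$$e_{k,r}^r\asymp k^{-(r+\tau-n)/n},\qquad \frac1{D_r}=\frac1n+\frac{\tau-n}{nr}.$$
This gives equality in (31). As $\tau$ runs over $(n,\infty)$, the dimension $D_s$ runs over $(0,n)$, and so $\theta_2$ runs over $(\theta_0,1)$. $\square$

## References

[1] Q. Wu and D.-X. Zhou, "Learning with sample dependent hypothesis spaces," *Computers & Mathematics with Applications*, vol. 56, pp. 2896–2907, 2008.

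[2] Q.-W. Xiao and D.-X. Zhou, "Learning by nonsymmetric kernels with data dependent spaces and $l^1$-regularizer," *Taiwanese Journal of Mathematics*, vol. 14, pp. 1821–1836, 2010.

[3] L. Shi, Y.-L. Feng, and D.-X. Zhou, "Concentration estimates for learning with $l^1$-regularizer and data dependent hypothesis spaces," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 286–302, 2011.

[4] H. Sun and Q. Wu, "Sparse representation in kernel machines," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 26, pp. 2576–2582, 2015.

[5] Z. Qu and H. Sun, "Indefinite kernel network with $l^q$-norm regularization," *Discrete Dynamics in Nature and Society*, 2016.

[6] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *Journal of Machine Learning Research*, vol. 20, no. 161, pp. 1–44, 2019.

[7] Z.-C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, pp. 662–701, 2019.

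[8] Y. Mao, L. Shi, and Z.-C. Guo, "Coefficient-based regularized distribution regression," arXiv:2208.12427, 2022.

[9] S. Lin, J. Zeng, J. Fang, and Z. Xu, "Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel," *Neural Computation*, vol. 26, 2014; arXiv:1312.5465.

[10] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Annals of Statistics*, vol. 49, pp. 3153–3180, 2021.

[11] R. Takhanov, "On the intrinsic dimensions of data in kernel learning," arXiv:2601.16139, 2026.

[12] M. Sh. Birman and M. Z. Solomyak, "Estimates of singular numbers of integral operators," *Russian Mathematical Surveys*, vol. 32, no. 1, pp. 15–89, 1977.

[13] M. Kesseböhmer, A. Niemann, and S. Zhu, "Quantization dimensions of compactly supported probability measures via Rényi dimensions," *Transactions of the American Mathematical Society*, vol. 376, 2023; arXiv:2205.15776.

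[14] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *Advances in Neural Information Processing Systems*, vol. 23, 2010; full version, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics, vol. 1730, Springer, 2000.
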